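\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\PM}{\mathsf{P}}
\newcommand{\PiM}{\mathsf{\Pi}}
\newcommand{\UM}{\mathsf{U}}
\newcommand{\FM}{\mathsf{F}}
\newcommand{\DSG}{\mathsf{P}_{\mathrm{DSG}}}
\newcommand{\RSG}{\mathsf{P}_{\mathrm{RSG}}}
\DeclareMathOperator{\gap}{gap}

\title{Solidarity of Gibbs Samplers: a proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs sampler can visit its $d$ coordinates at random or in a fixed order. Chlebicka, {\L}atuszy\'nski and Miasojedow proved that the existence of a spectral gap does not depend on this choice.

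We give a short proof of their theorem. A sum over the $d$-th roots of unity writes a deterministic scan as the mean of $d$ contractions, one of which is any prescribed single-coordinate update. The harder half of the theorem then follows from the triangle inequality.

The same identity shows that the gap of every deterministic scan is at least $1/d$ times the gap of every random scan, whatever its selection probabilities.
\end{abstract}

\section{Introduction}

A Gibbs sampler explores a distribution $\pi$ on a product of $d$ spaces by redrawing one coordinate at a time from its conditional law given the others. It has been a standard tool of statistical computing since \citet{GG} and \citet{GS}. In the \emph{random scan} $\RSG$, the coordinate to be redrawn is selected according to fixed positive weights. In the \emph{deterministic scan} $\DSG$, one step is a sweep through all the coordinates in a prescribed order.

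The speed of convergence can depend strongly on the scan. The existence of a spectral gap cannot, by the following solidarity principle of \citet[Theorem~1.1]{CLM}.

\begin{thm}\label{thm:main}
Fix a target $\pi$. If one random scan or one deterministic scan Gibbs sampler has a positive $L^2(\pi)$ spectral gap, then so does every random scan and every deterministic scan Gibbs sampler.
\end{thm}

The purpose of this note is to give a simpler proof. We obtain the theorem in the stronger form established by those authors (Theorem~\ref{thm:equiv} below), in which a gap for the non-reversible operator $\DSG$ is also equivalent to strict contraction in a single sweep.

One direction is easy and goes back to \citet{RR}. With positive probability, $d$ steps of a random scan perform a given sweep. Thus $\RSG^d$ is a convex combination of $\DSG$ and a contraction, and it inherits a gap from $\DSG$. Our observation is that the other direction holds for the same reason:
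\begin{equation}\label{eq:idea}
\DSG=\tfrac1d\,\RSG+\bigl(1-\tfrac1d\bigr)\,\mathsf{C},\qquad \|\mathsf{C}\|\le 1 .
\end{equation}
The operator $\mathsf{C}$ need not be a Markov operator, but only its norm matters.

The decomposition is also quantitative. \citet{CLM} showed that a random scan gap of order $d^{-\beta}$ forces deterministic scan gaps of order at least $d^{-2\beta-2}$. From \eqref{eq:idea} we read off $d^{-\beta-1}$ (Corollary~\ref{cor:poly}). This improved order is due to \citet{GM}, who also showed that the loss of a factor of order $d$ is unavoidable when gaps are measured by operator norms.

Earlier proofs of the harder direction, like ours, view the updates as orthogonal projections, following \citet{Amit}. The original proof first reduces to uniform weights. Using results of \citet{BGM}, it then passes from the random scan to a generalized Friedrichs angle, from the angle to an inclination, and from the inclination to the sweep. \citet{MH} shorten the deduction by quoting \citet[Theorem~4.1]{BGM}, which already contains the equivalence for uniform weights. Direct proofs are given by \citet{GM} and, for more general updates, by \citet{KJQ} and \citet{Kwon}. These follow a test function through the sweep, telescope its losses of squared norm, bound its displacements by those losses, and compare the result with the Dirichlet form of the random scan. The detectability lemma of \citet{AAV} gives the same implication, again by telescoping. In the proof below, one operator identity replaces this chain of estimates, and all weights are treated at once.

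The closest idea we know of comes from the theory of averaged operators. A product of $m$ orthogonal projections is a convex combination of the identity, with weight $1/(m+1)$, and a contraction; see \citet[Chapter~4]{BC}. Expansions of such a product into products of reflections are used by \citet{BOW}. What we add is to leave one factor untouched, so that this factor is split off in place of the identity, and to obtain the splitting from roots of unity. We are not aware of an earlier proof of solidarity along these lines. None of the results just surveyed is assumed below.

Section~\ref{sec:prelim} fixes notation and recalls the textbook facts we need. Section~\ref{sec:gaps} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
Let $\pi$ be a probability measure on a product $\mathcal X_1\times\dots\times\mathcal X_d$ of Polish spaces, and let $x_{-i}$ be the point $x$ with its $i$-th coordinate deleted. We take $L^2(\pi)$ over the complex numbers. This does not change the norm of a real operator $A$, since $\|A(f+\mathrm{i}g)\|^2=\|Af\|^2+\|Ag\|^2$ for real $f,g$. Put $\PiM f=\pi(f)$ and $L^2_0(\pi)=\{f\in L^2(\pi):\pi(f)=0\}$. We write $\|\cdot\|_0$ for the operator norm on $L^2_0(\pi)$. A \emph{contraction} is an operator of norm at most $1$.

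\medskip
\noindent\textbf{Gibbs samplers targeting $\pi$.}
The update of coordinate $i$ acts on $L^2(\pi)$ as the conditional expectation $\PM_if=\mathbb E_\pi[f\mid x_{-i}]$. For a permutation $\sigma$ of $\{1,\dots,d\}$ and \emph{weights} $w_1,\dots,w_d>0$ with sum $1$, the two scans are
\[
\DSG=\PM_{\sigma(1)}\PM_{\sigma(2)}\cdots\PM_{\sigma(d)},
\qquad
\RSG=\sum_{i=1}^d w_i\PM_i .
\]
All these operators fix the constants and map $L^2_0(\pi)$ into itself.

\medskip
\noindent\textbf{Spectrum and Markov chains.}
The \emph{spectral gap} of a scan $\PM$ is $\gap(\PM)=1-\varrho(\PM)$, where $\varrho(\PM)$ is the spectral radius of $\PM-\PiM$. The operator $\PM-\PiM$ vanishes on constants and agrees with $\PM$ on their orthogonal complement $L^2_0(\pi)$. Hence $\|(\PM-\PiM)^n\|=\|\PM^n\|_0$ for $n\ge1$, and the spectral radius formula reads $\varrho(\PM)=\inf_{n\ge1}\|\PM^n\|_0^{1/n}$. In particular,
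\begin{equation}\label{eq:gap}
\gap(\PM)>0\quad\Longleftrightarrow\quad \|\PM^n\|_0<1\ \text{ for some } n\ge1 .
\end{equation}
The random scan is self-adjoint, so its spectral radius equals its norm:
\begin{equation}\label{eq:selfadjoint}
\gap(\RSG)=1-\|\RSG\|_0 .
\end{equation}
For these two facts about the spectral radius see \citet[Chapters~10 and~11]{Rudin}.

\medskip
\noindent\textbf{Geometry.}
Being a conditional expectation, $\PM_j$ is an orthogonal projection, and so a contraction. For $z\in\mathbb C$ define
\[
\UM_j(z)=\PM_j+z\,(I-\PM_j).
\]
Then
\begin{equation}\label{eq:U}
\UM_j(0)=\PM_j,\qquad \UM_j(1)=I,\qquad \|\UM_j(z)\|_0\le1\ \text{ for } |z|=1 .
\end{equation}
The last property holds because $\|\UM_j(z)f\|^2=\|\PM_jf\|^2+\|f-\PM_jf\|^2=\|f\|^2$ when $|z|=1$.

\section{Spectral gaps of Gibbs Samplers}\label{sec:gaps}

We prove all six equivalences of \citet[Theorem~3.1]{CLM}.

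\begin{thm}\label{thm:equiv}
For every target $\pi$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\gap(\RSG)>0$ for some choice of weights.
\item $\gap(\RSG)>0$ for every choice of weights.
\item $\gap(\DSG)>0$ for some permutation.
\item $\gap(\DSG)>0$ for every permutation.
\item $\|\DSG-\PiM\|<1$ for some permutation.
\item $\|\DSG-\PiM\|<1$ for every permutation.
\end{enumerate}
\end{thm}

There is one lemma for each direction. In both, the permutation and the weights are arbitrary.

\begin{lemma}\label{lem:key}
$d\,\|\DSG\|_0\le\|\RSG\|_0+d-1$.
\end{lemma}

\begin{proof}
Fix $i$. In the product $\PM_{\sigma(1)}\cdots\PM_{\sigma(d)}$, keep the factor $\PM_i$ and replace every other factor $\PM_j$ by $\UM_j(z)$. The result is a polynomial $\FM(z)$, with operator coefficients, of degree at most $d-1$. By \eqref{eq:U},
\[
\FM(0)=\DSG,\qquad \FM(1)=\PM_i,\qquad \|\FM(z)\|_0\le1\ \text{ for } |z|=1 .
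\]
Each of $z,z^2,\dots,z^{d-1}$ sums to zero over the $d$-th roots of unity, so
\[
d\,\DSG=\sum_{z^d=1}\FM(z)=\PM_i+\sum_{z^d=1,\ z\ne1}\FM(z).
\]
Thus $\|d\,\DSG-\PM_i\|_0\le d-1$ for every $i$. Averaging with the weights $w_i$ gives $\|d\,\DSG-\RSG\|_0\le d-1$, and the claim follows by the triangle inequality.
\end{proof}

The second lemma is the standard argument behind \citet[Proposition~3.2]{RR}.

\begin{lemma}\label{lem:easy}
If $\|\DSG^{\,n}\|_0<1$, then $\|\RSG^{\,nd}\|_0<1$.
\end{lemma}

\begin{proof}
Multiplying out $(\sum_iw_i\PM_i)^{nd}$ gives a convex combination of products of the $\PM_i$, all of them contractions. One term is $\DSG^{\,n}$, with coefficient $a=(w_1\cdots w_d)^n>0$. Hence $\|\RSG^{\,nd}\|_0\le a\|\DSG^{\,n}\|_0+1-a<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Recall that $\|\DSG-\PiM\|=\|\DSG\|_0$.
\begin{itemize}
\item (i)$\Rightarrow$(vi) follows from \eqref{eq:selfadjoint} and Lemma~\ref{lem:key}.
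\item (vi)$\Rightarrow$(iv)$\Rightarrow$(iii) and (vi)$\Rightarrow$(v)$\Rightarrow$(iii) are immediate from \eqref{eq:gap}.
\item (iii)$\Rightarrow$(ii) follows from \eqref{eq:gap} and Lemma~\ref{lem:easy}, and (ii)$\Rightarrow$(i) is trivial.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis is (i) or (iii) of Theorem~\ref{thm:equiv}, and the conclusion is (ii) together with (iv).
\end{proof}

The quantitative comparison needs no further estimate.

\begin{cor}\label{cor:poly}
For every permutation and every choice of weights,
\[
\gap(\DSG)\ \ge\ 1-\|\DSG-\PiM\|\ \ge\ \frac{\gap(\RSG)}{d}.
\]
In particular, if $\gap(\RSG)\ge\gamma d^{-\beta}$ along a family of targets indexed by the dimension, then every deterministic scan satisfies $\gap(\DSG)\ge\gamma d^{-\beta-1}$.
\end{cor}

\begin{proof}
The first inequality holds because the spectral radius is at most the norm. The second is Lemma~\ref{lem:key}, rearranged using \eqref{eq:selfadjoint}.
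\end{proof}

\begin{remark}
Roots of unity serve only to obtain the constant $d$. For Theorems~\ref{thm:main} and~\ref{thm:equiv}, the real reflections $\UM_j(-1)=2\PM_j-I$ are enough. Substitute $\PM_j=\frac12\bigl(I+\UM_j(-1)\bigr)$ for all $j\ne i$ and multiply out. This writes $\DSG$ as the mean of $2^{d-1}$ contractions, one of which is $\PM_i$, and Lemma~\ref{lem:key} follows as before with $2^{d-1}$ in place of $d$.
\end{remark}

\end{document}
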